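\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{con}[dfn]{Condition}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\title{Two-Step Inertial Extrapolation Removes Cocoercivity from Three-Operator Splitting for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

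\begin{document}
\maketitle

\begin{abstract}
\noindent The forward-backward and Davis--Yin methods may diverge when the forward operator is only monotone and Lipschitz continuous. We prove that two-step inertial extrapolation with relaxation restores convergence for mixed variational inequalities over a closed subspace of a Hilbert space, with no change to the splitting operator. One fixed pair of inertial parameters works for every step size, provided that the relaxation lies below an explicit bound. The iterates converge weakly and the residual of the last iterate is $o(1/\sqrt n)$. We determine exactly which inertial and relaxation parameters give convergence with a uniform $O(1/\sqrt n)$ bound for small steps. On strongly monotone problems with condition number $\kappa$, the forward-backward case has the optimal complexity $O(\kappa\log(1/\varepsilon))$, whereas one-step inertia needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations, even with adaptively chosen nonnegative parameters. Counterexamples show that the structural assumptions cannot be dropped.
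\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. A mapping $C:H\to H$ is monotone, $\mu$-strongly monotone or $\eta$-cocoercive if $\ip{Cx-Cy}{x-y}$ is always at least $0$, $\mu\|x-y\|^2$ or $\eta\|Cx-Cy\|^2$, respectively. The resolvent of a maximal monotone operator $A$ is $J_{\gamma A}=(I+\gamma A)^{-1}$, where $\gamma>0$. We study the problem
\begin{equation}\label{prob}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx,
\end{equation}
where $A$ and $B$ are maximal monotone and $C$ is monotone and $L$-Lipschitz.

\medskip\noindent Davis and Yin \cite{DY} encoded \eqref{prob} by the operator
\begin{equation}\label{T}
T:=I-J_{\gamma B}+J_{\gamma A}\circ(2J_{\gamma B}-I-\gamma C\circ J_{\gamma B}).
\end{equation}
It is the forward-backward operator if $B=0$ and the Douglas--Rachford operator if $C=0$. For $\eta$-cocoercive $C$, relaxed iterates of $T$ converge when $\gamma<2\eta$ \cite{DY}, and even when $\gamma<4\eta$ \cite{AT}. Cocoercivity, however, excludes the skew operators that arise in saddle point problems and games. If $A=B=0$ and $C$ is the rotation of the plane by a right angle, the relaxed iteration with constant parameters diverges.

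\medskip\noindent The standard remedies replace $T$. For $B=0$, Tseng \cite{Tseng}, building on the extragradient method \cite{Korp}, adds a second forward step:
\[
z_n=J_{\gamma A}(x_n-\gamma Cx_n),\qquad x_{n+1}=z_n-\gamma(Cz_n-Cx_n),\qquad \gamma<1/L .
\]
Malitsky and Tam \cite{MT} reflect the forward step:
\[
x_{n+1}=J_{\gamma A}(x_n-2\gamma Cx_n+\gamma Cx_{n-1}),\qquad \gamma<1/(2L),
\]
and Shehu \cite{Shehu} recently proved that this range of steps is sharp. The reflected gradient and golden ratio methods \cite{Mal15,Mal20} evaluate $C$ at one point and take the step from another. Three-operator methods of these kinds are due to Ryu and V\~u \cite{RV} and to Rieger and Tam \cite{RT}.

\medskip\noindent\textbf{The role of the second inertial term.} Iyiola, Jolaoso and Shehu \cite{IJS} proposed the method
\begin{equation}\label{alg}
\begin{cases}
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
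w_n=J_{\gamma B}y_n,\\
z_n=J_{\gamma A}(2w_n-y_n-\gamma Cw_n),\\
x_{n+1}=y_n-\rho(w_n-z_n)=(1-\rho)y_n+\rho Ty_n,
\end{cases}\qquad n\ge1,
\end{equation}
started from $x_{-1},x_0,x_1\in H$. They proved weak convergence for cocoercive $C$, small $\theta\ge0$ and small $\delta\le0$. Their motivation was an observation of Poon and Liang \cite{PL}: one-step inertia ($\delta=0$) slows the Douglas--Rachford method on two lines, while a negative $\delta$ can speed it up. The theorem in \cite{IJS} concerns problems that the method without inertia already solves, and it gives no rate. This leaves open whether the second inertial term can do something that the first provably cannot.

\medskip\noindent\textbf{Our contribution.} We show that the second term both enlarges the class of solvable problems and changes the order of complexity. We take $A=\partial f$ with $f$ convex, $B=N_V$ the normal cone of a closed subspace $V$, and $C$ acting in $V$. This is the forward-Douglas--Rachford setting of \cite{BA}, without cocoercivity. It contains all monotone Lipschitz variational inequalities and, through a product space, any finite number of nonsmooth convex terms.
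\begin{itemize}
\item Method \eqref{alg} converges weakly, with $\|y_n-Ty_n\|=o(1/\sqrt n)$, for \emph{every} $\gamma>0$ if
\[
\theta=\frac54,\qquad \delta=-\frac34,\qquad 0<\rho<\frac1{20+40\gamma L}
\]
(Theorem \ref{main}). No constant choice with $\delta=0$ converges on this class (Theorem \ref{onestep}).
\item We find all triples $(\theta,\delta,\rho)$ that give convergence with a uniform $O(1/\sqrt n)$ residual bound for small $\gamma L$ (Theorem \ref{exact}). All of them have $\theta>0>\delta$, the sign pattern advocated in \cite{PL,IJS}.
\item If $B=0$ and $C$ is $\mu$-strongly monotone, then \eqref{alg} needs $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$. This order is optimal for first-order methods \cite{ZHZ}. With $\delta=0$ it becomes $\kappa^2$, for arbitrary constant parameters and also for arbitrary varying ones with $\theta_n\ge0$.
\item Convergence fails for all constant parameters if $A$ may be any maximal monotone operator, or if $C$ need not act in $V$ (Theorem \ref{structure}).
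\end{itemize}
Rates of the same orders are known for methods of extragradient type. What is new, to our knowledge, is that they can be obtained from values of $T$ alone, and that $\gamma$ is unrestricted.

\medskip\noindent\textbf{Related work.} Momentum has been used to damp rotations in unconstrained games. Negative momentum was introduced for this purpose in \cite{Gidel} and shown to be suboptimal with simultaneous updates in \cite{ZW}. Complex momentum was analysed on bilinear games in \cite{Lorraine}. Shugart, Wang and Altschuler \cite{SWA} recently proved convergence and $O(\kappa\log(1/\varepsilon))$ complexity for negative momentum on smooth min-max problems. Their method relies on alternating between the two players, which has no analogue in \eqref{prob}.

For linear unconstrained problems our mechanism is classical: the stability region of an explicit multistep method can contain a segment of the imaginary axis \cite{HW}. The difficulty here is that $I-T$ is nonlinear, nonsmooth and in general not monotone. We handle it with a multiplier of Zames--Falb type \cite{ZF,LRP}. As in the last-iterate analyses \cite{COZ,GTG}, we use monotonicity at points where the method never evaluates $C$. Our energy function is modelled on the sum of a squared distance and Fukushima's gap function \cite{Fuku}, which is used for projected dynamical systems in \cite{XLW}.

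\medskip\noindent\textbf{Outline.} Section \ref{sec2} collects three lemmas. Section \ref{sec3} explains the parameters through a dynamical system and proves the convergence results. Section \ref{sec4} contains the lower bounds and counterexamples, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

\begin{lem}[Opial; see \cite{BC}]\label{opial}
Let $Z\subset H$ be nonempty. Suppose that $\lim\|x_n-z\|$ exists for each $z\in Z$ and that every weak sequential cluster point of $\{x_n\}$ lies in $Z$. Then $\{x_n\}$ converges weakly to a point of $Z$.
\end{lem}

We write $\Delta z_n=z_n-z_{n-1}$. For a sequence $a=(a_n)_{n\ge2}$ in $H$, put $\|a\|_N^2=\sum_{n=2}^N\|a_n\|^2$. A real rational function $W(\zeta)=\sum_{j\ge0}W_j\zeta^j$ acts on such sequences by
\[
(Wa)_n=\sum_{j=0}^{n-2}W_ja_{n-j}.
\]
Products of functions act by composition, and $1/(1-\zeta)$ forms partial sums. We call $W$ \emph{stable} if it has no pole in $|\zeta|\le1$, and then set $\|W\|_\infty=\max_{|\zeta|=1}|W(\zeta)|$. The coefficients of a stable function decay geometrically.

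\begin{lem}\label{filter}
{\rm(i)} If $W$ is stable, then $\|Wa\|_N\le\|W\|_\infty\|a\|_N$.

\noindent{\rm(ii)} If $W-g/(1-\zeta)$ is stable for some $g\in\R$, and $\re W(\zeta)\ge\omega$ for $|\zeta|=1$, $\zeta\ne1$, then
\[
\sum_{n=2}^N\ip{a_n}{(Wa)_n}\ge\frac g2\Big\|\sum_{n=2}^Na_n\Big\|^2+\omega\|a\|_N^2 .
\]
\end{lem}

\begin{proof}
Neither statement involves $a_n$ for $n>N$, so we set these terms to zero. Then (i) follows from Parseval's identity. For (ii), write $W=\frac g2\frac{1+\zeta}{1-\zeta}+\widetilde W$. The function $\widetilde W$ is stable and has the same real part as $W$ on the circle, so by Parseval's identity it contributes at least $\omega\|a\|_N^2$. If $s_n=a_2+\dots+a_n$ and $s_1=0$, the other part contributes $\frac g2\sum_{n=2}^N\ip{s_n-s_{n-1}}{s_n+s_{n-1}}=\frac g2\|s_N\|^2$.
\end{proof}

The next lemma says that a subdifferential remains monotone, in a summed sense, when its argument is replaced by a moving average.

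\begin{lem}\label{average}
Let $\varphi$ be proper and convex, $v_n\in\partial\varphi(z_n)$ for $n\ge1$, and $\lambda\in(0,1)$. Put $\bar z_1=z_1$ and $\bar z_n=\lambda\bar z_{n-1}+(1-\lambda)z_n$. Then $\sum_{n=2}^N\ip{\Delta v_n}{\Delta\bar z_n}\ge0$ for all $N$.
\end{lem}

\begin{proof}
Put $\bar\varphi_1=\varphi(z_1)$, $\bar\varphi_n=\lambda\bar\varphi_{n-1}+(1-\lambda)\varphi(z_n)$ and
\[
F_n=\bar\varphi_n-\varphi(z_n)-\ip{v_n}{\bar z_n-z_n}.
\]
Then $F_1=0$, and $F_n\ge0$ by averaging subgradient inequalities at $z_n$. For $n\ge2$ we have $F_n/\lambda=\bar\varphi_{n-1}-\varphi(z_n)-\ip{v_n}{\bar z_{n-1}-z_n}$. Hence
\[
F_n/\lambda-F_{n-1}=\big[\varphi(z_{n-1})-\varphi(z_n)+\ip{v_{n-1}}{\Delta z_n}\big]+\ip{\Delta v_n}{z_n-\bar z_{n-1}} .
\]
The bracket is nonpositive and $\Delta\bar z_n=(1-\lambda)(z_n-\bar z_{n-1})$. Thus $\ip{\Delta v_n}{\Delta\bar z_n}\ge(1-\lambda)(F_n-F_{n-1})$, and we sum over $n$.
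\end{proof}

\section{Our Contributions}\label{sec3}

\subsection{Motivations from Dynamical Systems}

For the iterates of \eqref{alg}, put $r_n=y_n-Ty_n=w_n-z_n$ and $d_n=x_{n+1}-x_n$. Then
\begin{equation}\label{rec}
d_n-\theta d_{n-1}-\delta d_{n-2}=-\rho r_n,\qquad y_n=x_{n+1}+\rho r_n\qquad(n\ge1).
\end{equation}
Let $s=\theta+\delta$, suppose that $m=1-s>0$ and $\rho>0$, and define
\begin{equation}\label{gh}
g=\frac\rho m,\qquad h=\frac g2-\rho-\frac{g(s+\delta)}m=-\frac{\rho}{2m^2}\,(2\delta+1-s+2s^2).
\end{equation}
The points $\xi_n=(x_n-\theta x_{n-1}-\delta x_{n-2})/m$ satisfy the exact identities
\begin{equation}\label{xi}
\xi_{n+1}=\xi_n-gr_n,\qquad b_n:=\xi_n-y_n=(g-\rho)r_n+\frac{sd_n+\delta d_{n-1}}m .
\end{equation}
So \eqref{alg} discretizes the system $\dot\xi+(I-T)\xi=0$ with time step $g$.

Heuristically, if $r_n$ varies slowly, then $d_n\approx d_{n-1}\approx-gr_n$. This gives $b_n\approx(g/2+h)r_n$, that is,
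\[
y_n\approx\frac{\xi_n+\xi_{n+1}}2+\frac hg(\xi_{n+1}-\xi_n).
\]
The midpoint rule preserves the amplitude of a rotation. Evaluation ahead of the midpoint damps it, and evaluation behind the midpoint amplifies it. For $\delta=0$ we always have $h<0$, because $1-s+2s^2>0$. A sufficiently negative $\delta$ makes $h$ positive. We shall prove that this sign also governs the nonlinear problem.

The linear recursion \eqref{rec} is described by
\begin{equation}\label{G}
p(\zeta)=1-\theta\zeta-\delta\zeta^2,\qquad G(\zeta)=\frac{\rho}{(1-\zeta)p(\zeta)}-\rho=\frac g{1-\zeta}+G_0(\zeta).
\end{equation}
Suppose that $p$ has no zero in $|\zeta|\le1$. Then $G_0$ is stable, $G_0(0)=-g$, and expansion at $\zeta=1$ gives $G_0(1)=h-g/2$. On the unit circle $\re G=g/2+\re G_0$. This function is therefore continuous there, with value $h$ at $\zeta=1$ and mean value $-g/2$.

\subsection{Convergence Analysis}

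\begin{asm}\label{asm}\leavevmode
\begin{itemize}
\item[(A1)] $A=\partial f$, where $f:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.
\item[(A2)] $B=N_V$ for a closed linear subspace $V$. We write $P=J_{\gamma B}$ for the orthogonal projection onto $V$, and $Q=I-P$.
\item[(A3)] $C$ is monotone and $L$-Lipschitz, and $C=P\circ C\circ P$.
\item[(A4)] $\zer(A+B+C)\ne\emptyset$.
\end{itemize}
\end{asm}

Replacing a monotone $L$-Lipschitz operator $C$ by $P\circ C\circ P$ does not change the solutions of \eqref{prob} when $B=N_V$. Thus (A3) can always be arranged. The choice $V=H$ gives $B=0$.

\begin{con}\label{con} With $s=\theta+\delta$,
\begin{itemize}
\item[(i)] $\displaystyle -1<\delta<-\frac{1-s+2s^2}{2}$;
\item[(ii)] $0<\rho<\rho_*$, where $\displaystyle \frac1{\rho_*}=\sup_{|\zeta|=1,\ \zeta\ne1}\re\Big(1-\frac1{(1-\zeta)p(\zeta)}\Big)$.
\end{itemize}
\end{con}

\begin{rem}\label{remcon}
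(a) The polynomial $p$ has no zero in $|\zeta|\le1$ exactly when $|\delta|<1$ and $p(\pm1)>0$. Condition (i) forces $-1/2<s<1$ and $\delta<0$, so that $p(1)=1-s>0$ and $p(-1)=1+s-2\delta>0$. Hence (i) holds if and only if $1/p$ is stable and $h>0$. By the properties of $\re G$ noted above, the supremum in (ii) is then finite and positive. For $\rho>0$, condition (ii) says that $\re(1+G)$ has a positive minimum on the circle.

(b) Condition (i) implies $\theta>7/16$ and $\delta<-7/16$. The conditions of \cite{IJS} imply $0\le\theta<1/2$ and $\delta>-(1-\theta)^2$, so the two regions are disjoint.
\end{rem}

Assume Condition \ref{con}(i) and $\rho>0$. For $\lambda\in[1/(1+g),1)$, put $\alpha=(1-\lambda)/(g\lambda)\in(0,1]$ and
\begin{gather*}
\tau=\frac{1-\lambda}{1-\lambda\zeta},\qquad M=1-\alpha+\alpha\tau=1-\frac{(1-\zeta)\tau}g,\\
W=M(1+G),\qquad W'=\frac{1+G}M,\qquad D=\frac{\tau(1+G)}g-\frac1{1-\zeta}.
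\end{gather*}
On the closed unit disc we have $|\tau|\le1$, $|M|\le1$ and $\re M>0$. Also $\tau(1)=M(1)=1$. Consequently $M$, $1/M$, $D$, $W-g/(1-\zeta)$ and $W'-g/(1-\zeta)$ are stable.

\begin{dfn}
A quadruple $(\theta,\delta,\rho,\ell)$ with $\rho,\ell>0$ is \emph{admissible} if Condition \ref{con}(i) holds and there are $\lambda$ as above and $\omega>0$ such that $\re W\ge\omega$ and $\re W'\ge\omega$ for $|\zeta|=1$, $\zeta\ne1$, and
\begin{equation}\label{gain}
\ell\,\|D\|_\infty\big(\|(1-\zeta)W\|_\infty+2\omega\big)<\omega .
\end{equation}
\end{dfn}

\begin{lem}\label{adm}
{\rm(a)} The quadruple $(5/4,-3/4,\rho,\ell)$ is admissible whenever $\ell>0$ and $0<\rho<1/(20+40\ell)$.

\noindent{\rm(b)} Under Condition \ref{con}, the quadruple $(\theta,\delta,\rho,\ell)$ is admissible for all small $\ell>0$.
\end{lem}

\begin{proof}
(a) Here $s=1/2$, so Condition \ref{con}(i) holds and $g=2\rho<1/10$. With $t=1-\zeta$, substitution in \eqref{G} gives
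\[
G=\frac gt-gtE,\qquad E=\frac{8-3\zeta}{8-10\zeta+6\zeta^2}.
\]
For $|\zeta|=1$ and $c=\re\zeta$,
\[
25\,|8-10\zeta+6\zeta^2|^2-|8-3\zeta|^2=4800c^2-6952c+2527>0,
\]
since $3476^2<4800\cdot2527$. Hence $\|E\|_\infty\le5$. Take $\lambda=1/(1+g)$. Then $M=\tau=g/(g+t)$ and
\[
D=-\frac{gtE}{g+t},\qquad W=\frac gt+gD,\qquad W'=\frac gt+2+\frac tg-(g+t)tE .
\]
On the circle, $\re(1/t)=1/2$, $\re t=|t|^2/2$, $|t|\le2$ and $|t|\le|g+t|$. Therefore
\[
\|D\|_\infty\le5g,\qquad\|tW\|_\infty\le g+10g^2,\qquad\re W\ge\omega:=\frac g2-5g^2>0,
\]
and $\re W'\ge2-10g+(\frac1{2g}-5)|t|^2>1>\omega$. The left side of \eqref{gain} is at most $10\ell g^2$. This is less than $\omega$ because $g(10+20\ell)<1$.

(b) The function $Z=(1-\zeta)(1+G)/g$ is stable, $Z(1)=1$, and $|1+G|\,|1-M|=|\tau||Z|$. Hence both $\re W$ and $|M|^2\re W'=\re((1+G)\overline M)$ are at least
\[
\re(1+G)-|\tau||Z| .
\]
As $\zeta\to1$ on the circle, $\re(1+G)-|Z|\to h>0$. Since $|\tau|\le1$, the displayed quantity is at least $h/2$ on an arc around $1$ that does not depend on $\lambda$. Outside this arc, $\tau\to0$ uniformly as $\lambda\to1$, while $\re(1+G)$ has a positive minimum. So a suitable $\omega>0$ exists for $\lambda$ close to $1$, and \eqref{gain} then holds for small $\ell$.
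\end{proof}

Until the end of the proof of Theorem \ref{main}, Assumption \ref{asm} holds, $(\theta,\delta,\rho,\ell)$ is admissible and $\gamma L\le\ell$. The letter $K$ denotes positive constants that depend only on $(\theta,\delta,\rho,\ell)$, and so do the constants implied by $O(\cdot)$. A modulus $\mu$ of strong monotonicity is always taken in $(0,L]$, so that $\gamma\mu\le\ell$. Put
\begin{equation}\label{v}
u_n=Qy_n,\qquad c_n=\gamma Cw_n=\gamma Cy_n\in V,\qquad v_n=r_n-u_n-c_n\in\gamma\partial f(z_n),
\end{equation}
where the inclusion restates the definition of $z_n$.

\begin{lem}\label{closed}
We have $P(\Fix T)=\zer(A+B+C)$. Moreover, if any sequence satisfies $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in\Fix T$.
\end{lem}

\begin{proof}
By \eqref{T}, $Ty=y$ if and only if $-Qy\in\gamma(A+C)(Py)$. This proves the first statement. For the second, define $w_n,z_n,r_n,u_n,v_n$ from $y_n$ as above. Then
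\[
\tilde v_n:=v_n+\gamma Cz_n=-u_n+r_n+\gamma(Cz_n-Cw_n)\in\gamma(A+C)z_n .
\]
We have $z_n-w_n\to0$, $\tilde v_n+u_n\to0$ and $w_n\perp u_n$. Hence $z_n\rightharpoonup Py$, $\tilde v_n\rightharpoonup-Qy$ and $\ip{z_n}{\tilde v_n}\to0=\ip{Py}{-Qy}$. For each $(z,v)$ in the graph of $\gamma(A+C)$, we can thus pass to the limit in $\ip{z_n-z}{\tilde v_n-v}\ge0$ and get $\ip{Py-z}{-Qy-v}\ge0$. The operator $A+C$ is maximal monotone, because $C$ is monotone, continuous and everywhere defined \cite[Corollary 25.5]{BC}. So $-Qy\in\gamma(A+C)(Py)$.
\end{proof}

The main estimate shows that the residual never grows by more than a fixed factor, and that the errors in the approximation $d_n\approx-gr_n$ are square summable. For $n\ge1$, put
\[
S_n=\|r_n\|+\|d_{n-1}\|+\|d_{n-2}\|,\qquad
\varepsilon_n=\|r_{n+1}-r_n\|+\sum_{j=n-1}^{n+1}\|d_j+gr_n\| .
\]

\begin{lem}\label{incr}
We have $S_n\le KS_j$ for all $n\ge j\ge1$, and $\sum_{n\ge1}\varepsilon_n^2\le KS_1^2$. If $V=H$ and $C$ is $\mu$-strongly monotone, then also $\sum_{n\ge j}S_n^2\le KS_j^2/(\gamma\mu)$.
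\end{lem}

\begin{proof}
The recursion \eqref{alg} is autonomous, so it suffices to treat $j=1$. Write $S=S_1$. For two sequences indexed by $n\ge2$, the symbol $\simeq$ means that their difference has $\ell^2$ norm at most $KS$. Stable functions preserve this relation. A stable function $\Psi$ maps a constant sequence $v$ with $\|v\|\le KS$ to a sequence $\simeq\Psi(1)v$.

\emph{Step 1: the linear part.} Let $a=\Delta r$, so that $r-r_1=(1-\zeta)^{-1}a$. By \eqref{rec}, the sequence $\tilde d_n=d_n+gr_1$ satisfies
\[
\tilde d_n-\theta\tilde d_{n-1}-\delta\tilde d_{n-2}=-\rho(r_n-r_1),\qquad \|\tilde d_0\|+\|\tilde d_1\|\le KS .
\]
Since $1/p$ is stable, $\tilde d\simeq-(G+\rho)a$. As $\Delta y=d+\rho a$, we obtain
\begin{equation}\label{dy}
\Delta y\simeq-gr_1-Ga,\qquad d+gr\simeq-(G_0+\rho)a .
\end{equation}
From $z_n=Py_n-r_n$ it follows that
\begin{equation}\label{dz}
P\Delta z\simeq-gPr_1-(1+G)Pa,\qquad Q\Delta z=-Qa .
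\end{equation}

\emph{Step 2: auxiliary points.} Let $\bar z_n$ be as in Lemma \ref{average}, and put
\[
\hat z_n=(1-\alpha)z_n+\alpha\bar z_n,\qquad e_n=\gamma C\hat z_n-c_n\in V\qquad(n\ge1).
\]
Since $\Delta\bar z=\tau\Delta z$ and $z_n-\bar z_n=\frac\lambda{1-\lambda}\Delta\bar z_n$, we have
\begin{equation}\label{zhat}
\Delta\hat z=M\Delta z,\qquad\hat z-z=-g^{-1}\tau\Delta z .
\end{equation}
Using \eqref{dz}, we find
\[
P(\hat z-y)=-Pr-g^{-1}\tau P\Delta z\simeq-Pr+Pr_1+g^{-1}\tau(1+G)Pa=DPa .
\]
Put $\nu=\ell\|D\|_\infty$. By (A3), $\|e_n\|\le\ell\|P(\hat z_n-y_n)\|$. Therefore $\|e_1\|\le\ell S$ and
\begin{equation}\label{e}
\|e\|_N\le\nu\|Pa\|_N+KS .
\end{equation}
Lemma \ref{average} with $\varphi=\gamma f$, together with the monotonicity of $\partial f$ and $C$, gives
\begin{equation}\label{IN}
I_N:=\sum_{n=2}^N\ip{\Delta(v+\gamma C\hat z)_n}{\Delta\hat z_n}\ge0 .
\end{equation}
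By \eqref{v}, $v+\gamma C\hat z=(Pr+e)+Q(r-y)$. We split $I_N=I_N^P+I_N^Q$ according to the components in $V$ and $V^\perp$.

\emph{Step 3: the component in $V$.} Put $t_n=Pr_n+e_n$ and $k=\Delta t$. Then
\begin{equation}\label{Pa}
Pa=k-(1-\zeta)e+(e_1,0,0,\dots).
\end{equation}
The function $W$ maps the last sequence to one that is $\simeq ge_1$. So \eqref{dz} and \eqref{zhat} yield
\[
P\Delta\hat z\simeq-gPr_1-WPa\simeq-gt_1-Wk+(1-\zeta)We .
\]
Take inner products with $k$, and apply Lemma \ref{filter} with $\sum_{n=2}^Nk_n=t_N-t_1$:
\begin{equation}\label{IP}
I_N^P\le\frac g2\big(\|t_1\|^2-\|t_N\|^2\big)-\omega\|k\|_N^2+\|(1-\zeta)W\|_\infty\|k\|_N\|e\|_N+KS\|k\|_N .
\end{equation}
By \eqref{gain}, $\nu<1/2$. By \eqref{e} and \eqref{Pa}, $\|e\|_N\le\nu(\|k\|_N+2\|e\|_N)+KS$. Thus
\begin{equation}\label{e2}
\|e\|_N\le\frac\nu{1-2\nu}\|k\|_N+KS .
\end{equation}
Again by \eqref{gain}, the number $\omega_1=\omega-\nu\|(1-\zeta)W\|_\infty/(1-2\nu)$ is positive.

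\emph{Step 4: the component in $V^\perp$.} Put $t_n'=-Q\hat z_n$ and $k'=\Delta t'=MQa$. Note that $t_1'=Qr_1$. By \eqref{dy},
\[
Q\Delta(r-y)\simeq gQr_1+(1+G)Qa=gt_1'+W'k' .
\]
Taking inner products with $Q\Delta\hat z=-k'$ gives, in the same way,
\begin{equation}\label{IQ}
I_N^Q\le\frac g2\big(\|t'_1\|^2-\|t'_N\|^2\big)-\omega\|k'\|_N^2+KS\|k'\|_N .
\end{equation}

\emph{Step 5: conclusion.} Add \eqref{IP} and \eqref{IQ}, insert \eqref{e2} and use Young's inequality. For every $N$,
\begin{equation}\label{total}
I_N+\frac g2\big(\|t_N\|^2+\|t_N'\|^2\big)+\frac{\omega_1}2\big(\|k\|_N^2+\|k'\|_N^2\big)\le KS^2 .
\end{equation}
All terms on the left are nonnegative. By \eqref{e2}, \eqref{Pa} and $Qa=M^{-1}k'$, the sequences $e$ and $a$ have $\ell^2$ norm at most $KS$. By \eqref{dy}, so does $d+gr$. This proves $\sum\varepsilon_n^2\le KS^2$. Next,
\[
Pr_N=t_N-e_N,\qquad Qr_N=t_N'+g^{-1}(\tau Qa)_N .
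\]
Hence $\|r_N\|\le KS$ and $\|d_N\|\le g\|r_N\|+\varepsilon_N\le KS$, which gives $S_n\le KS$ for all $n$.

Finally, let $V=H$ and let $C$ be $\mu$-strongly monotone. Then \eqref{IN} improves to $I_N\ge\gamma\mu\|\Delta\hat z\|_N^2$, so \eqref{total} gives $\|\Delta\hat z\|_N^2\le KS^2/(\gamma\mu)$. The last assertion follows from $d=M^{-1}\Delta\hat z+(1-\rho)a$ and $g\|r_n\|\le\|d_n\|+\varepsilon_n$.
\end{proof}

Fix $y^*\in\Fix T$, and put $x^*=Py^*$ and $R_n=\max_{0\le j\le2}\|x_{n-j}-y^*\|$. Since $I-T$ is $(2+\ell)$-Lipschitz, $S_n\le KR_n$.

\begin{lem}\label{energy}
The limit of $\|x_n-y^*\|$ exists, and
\[
\sup_{n\ge1}R_n^2+\sum_{n\ge1}S_n^2+\gamma\sum_{n\ge1}\ip{Cw_n-Cx^*}{w_n-x^*}\le KR_1^2 .
\]
\end{lem}

\begin{proof}
From each of $x_n,y_n,\xi_n,w_n,z_n,u_n,c_n,v_n$ subtract its value on the constant orbit $x_n\equiv y^*$, and keep the same letters. Let $v^*$ be the value subtracted from $v_n$, and put
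\[
\varphi(z)=\gamma f(x^*+z)-\gamma f(x^*)-\ip{v^*}z .
\]
Then $\varphi\ge0=\varphi(0)$, $v_n\in\partial\varphi(z_n)$, $\|c_n\|\le\ell\|w_n\|$ and $\ip{c_n}{w_n}\ge0$. The relations $y=w+u$, $z=w-r$, $v=r-u-c$ and \eqref{xi} remain valid. Since $u_n\perp w_n$,
\begin{equation}\label{sigma}
\sigma_n:=\ip{y_n+c_n}{r_n}-\|r_n\|^2=\ip{c_n}{w_n}+\ip{v_n}{z_n}\ge\ip{c_n}{w_n}+\varphi(z_n)\ge0 .
\end{equation}

Fix $n$. We omit this index, mark the index $n+1$ by a prime, and write $\Delta y=y'-y$, and so on. By \eqref{rec}--\eqref{xi},
\begin{equation}\label{approx}
\Delta r=O(\varepsilon),\qquad\Delta y=-gr+O(\varepsilon),\qquad b,\,b'=(g/2+h)r+O(\varepsilon).
\end{equation}
Put $\mathcal E=\varepsilon(\|r\|+\varepsilon)$. From $y=\xi-b$ and $\xi'=\xi-gr$ we get
\begin{equation}\label{yr}
g\ip yr=\tfrac12\|\xi\|^2-\tfrac12\|\xi'\|^2-gh\|r\|^2+O(\mathcal E).
\end{equation}

It remains to bound $\ip cr$, the term that cocoercivity would normally control. Since $gr=-\Delta y-\Delta b$ and $c\in V$,
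\[
g\ip cr=-\ip c{\Delta w}-\Delta\ip cb+\ip{\Delta c}{b'} .
\]
By $-c=v+u-r$, $u\perp\Delta w$ and the subgradient inequality,
\begin{align*}
-\ip c{\Delta w}&=\ip v{\Delta z}+\ip v{\Delta r}-\ip r{\Delta w}\\
&\le\varphi(z')-\varphi(z)+\Delta\ip vr-\ip{\Delta v}{r'}-\ip r{\Delta w}.
\end{align*}
Let $\Phi=\varphi(z)+\ip vr-\ip cb$. Substituting $-\Delta v=\Delta u+\Delta c-\Delta r$, we obtain
\[
g\ip cr\le\Delta\Phi+\ip{\Delta c}{r'+b'}+\ip{\Delta u-\Delta w}r+\ip{\Delta u-r'}{\Delta r}.
\]
We estimate the last three terms by \eqref{approx}. First,
\[
r'+b'=-\frac{1+g/2+h}g\,\Delta y+O(\varepsilon),\qquad\ip{\Delta c}{\Delta y}\ge0,\qquad\|\Delta c\|\le\ell\|\Delta y\|,
\]
so the first of them is at most $K\mathcal E$. Next, $\|\Delta u-\Delta w\|=\|\Delta y\|$ by orthogonality, so the second is at most $g\|r\|^2+K\mathcal E$. The third is $O(\mathcal E)$. Hence
\begin{equation}\label{cr}
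g\ip cr\le\Delta\Phi+g\|r\|^2+K\mathcal E .
\end{equation}
Put $U_n=\frac12\|\xi_n\|^2-\Phi_n$. Combining \eqref{sigma}, \eqref{yr} and \eqref{cr}, and using $h>0$ in Young's inequality, we arrive at
\begin{equation}\label{U}
U_{n+1}+g\sigma_n+\frac{gh}2\|r_n\|^2\le U_n+K\varepsilon_n^2 .
\end{equation}

The vectors $\xi_n-x_n$ and $b_n$ are fixed linear combinations of $d_{n-1}$ and $d_{n-2}$, so they are $O(S_n)$. Also $0\le\varphi(z_n)\le(1+\ell)\|y_n\|\|r_n\|$ by \eqref{sigma}, and $\|v_n\|\le\|r_n\|+(1+\ell)\|y_n\|$. Thus
\begin{equation}\label{Phi}
|\Phi_n|\le KS_n(\|\xi_n\|+S_n).
\end{equation}
Lemma \ref{incr} gives $S_n\le KR_1$ and $\sum\varepsilon_n^2\le KR_1^2$. In particular, $U_n\ge\frac14\|\xi_n\|^2-KR_1^2$ and $U_1\le KR_1^2$. Summing \eqref{U} therefore yields
\[
\sup_n\|\xi_n\|^2+\sum_n\big(\sigma_n+\|r_n\|^2\big)\le KR_1^2 .
\]
Together with $\|d_n\|\le g\|r_n\|+\varepsilon_n$, this proves the stated bound. Finally, $U_n$ is bounded below and its increases are summable, so it converges. Since $S_n\to0$, we have $\Phi_n\to0$ by \eqref{Phi}, and $\xi_n-x_n\to0$. So $\|x_n\|$ converges in the shifted variables.
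\end{proof}

\begin{thm}\label{main}
Let Assumption \ref{asm} hold and $\gamma L\le\ell$. Suppose that either
\begin{itemize}
\item[{\rm(a)}] $\theta=5/4$, $\delta=-3/4$, $\ell>0$ is arbitrary and $0<\rho<1/(20+40\ell)$; or
\item[{\rm(b)}] Condition \ref{con} holds and $\ell>0$ is sufficiently small in terms of $(\theta,\delta,\rho)$.
\end{itemize}
Then there is $K=K(\theta,\delta,\rho,\ell)$ such that the iterates of \eqref{alg} have the following properties, for all starting points and all $y^*\in\Fix T$.
\begin{itemize}
\item[{\rm(i)}] $\{x_n\}$ and $\{y_n\}$ converge weakly to some $\bar y\in\Fix T$, and $\{w_n\}$ and $\{z_n\}$ converge weakly to the solution $P\bar y$ of \eqref{prob}.
\item[{\rm(ii)}] $\|y_n-Ty_n\|\le KR_1/\sqrt n$ for all $n\ge1$, and $\sqrt n\,\|y_n-Ty_n\|\to0$.
\item[{\rm(iii)}] If $C$ is $\mu$-strongly monotone on $V$, then $\sum_n\|w_n-x^*\|^2\le KR_1^2/(\gamma\mu)$.
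\item[{\rm(iv)}] If in addition $V=H$, then $R_n\le Ke^{-\gamma\mu n/K}R_1$ and $S_n\le Ke^{-\gamma\mu n/K}S_1$. In particular, for $\gamma=\ell/L$, relative accuracy $\varepsilon\le1/2$ is reached in $O((L/\mu)\log(1/\varepsilon))$ iterations.
\end{itemize}
\end{thm}

\begin{proof}
The parameters are admissible by Lemma \ref{adm}.

(i) By Lemma \ref{energy}, $S_n\to0$. Hence $y_n-x_n\to0$ and $r_n\to0$. Lemmas \ref{closed}, \ref{energy} and \ref{opial} give $x_n\rightharpoonup\bar y\in\Fix T$. The rest follows from $w_n=Py_n$ and $z_n=w_n-r_n$.

(ii) By Lemma \ref{incr}, $nS_n^2\le K\sum_{n/2\le j\le n}S_j^2$. By Lemma \ref{energy}, the right side is at most $KR_1^2$ and tends to zero.

(iii) This is immediate from Lemma \ref{energy}.

(iv) Now $w_n=y_n$, so $R_n\le\|w_n-x^*\|+KS_n$. Apply Lemma \ref{energy} and (iii) to the orbit started at index $j$. For $X_n=R_n$ this gives
\[
X_n\le KX_j\quad(n\ge j),\qquad\sum_{n\ge j}X_n^2\le\frac K{\gamma\mu}X_j^2 .
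\]
By Lemma \ref{incr}, the same holds for $X_n=S_n$. In both cases $NX_{j+N}^2\le KX_j^2/(\gamma\mu)$ for all $j,N\ge1$. Thus $X_{j+N}\le X_j/2$ for $N=\lceil4K/(\gamma\mu)\rceil$, and the claim follows by iteration.
\end{proof}

To prove that Condition \ref{con} is necessary, we use linear problems. Suppose that $1/p$ is stable and $\rho>0$. Regard $\CC$ or $\CC^2$ as a real Hilbert space, and let $T$ be complex linear with $(I-T)y=\chi y$ for some $y\ne0$. The sequence $x_n=\zeta^{-n}y$ has $y_n=(1-(1-\zeta)p(\zeta))x_{n+1}$. Consequently,
\begin{equation}\label{mode}
1+\chi G(\zeta)=0\quad\Longrightarrow\quad x_n=\zeta^{-n}y\ \text{ is an orbit of \eqref{alg}}.
\end{equation}
Near $\Lambda=0$ we have $G(e^{-\Lambda})=g/\Lambda+h+O(\Lambda)$. Apply the inverse function theorem to $1/G(e^{-\Lambda})$. For small $\chi\ne0$ it produces the orbit
\begin{equation}\label{Lambda}
x_n=e^{n\Lambda(\chi)}y,\qquad\Lambda(\chi)=-g\chi+gh\chi^2+O(\chi^3),
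\end{equation}
where $\Lambda$ is analytic with real Taylor coefficients.

\begin{thm}\label{exact}
Let $\theta,\delta\in\R$ and $\rho>0$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Condition \ref{con} holds.
\item[{\rm(b)}] There are $\ell,K>0$ such that, whenever Assumption \ref{asm} holds and $\gamma L\le\ell$, every orbit of \eqref{alg} converges weakly and satisfies $\|y_n-Ty_n\|\le KR_1/\sqrt n$ for all $n$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{main} shows that (a) implies (b). Assume (b).

First take $A=B=C=0$ on $\R$. Every solution of $d_n=\theta d_{n-1}+\delta d_{n-2}$ must tend to zero. So $1/p$ is stable, and in particular $m>0$.

Next take $H=V=\CC$ and $f=0$, and let $\gamma C$ be multiplication by $\chi=i\epsilon$ with $\epsilon>0$ small. By \eqref{Lambda}, $\re\Lambda(i\epsilon)=-gh\epsilon^2+O(\epsilon^4)$. Suppose that $h\le0$, and take the orbit \eqref{Lambda} with $y=1$. For small $\epsilon$ it has $R_1\le2$, and $|r_n|\ge\epsilon/2$ at $n=\lceil\epsilon^{-3}\rceil$. This contradicts (b) as $\epsilon\to0$. Hence $h>0$, and Condition \ref{con}(i) holds by Remark \ref{remcon}.

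Finally, suppose that $\rho\ge\rho_*$. The continuous function $\re(1+G)$ is positive at $\zeta=1$ and has a nonpositive minimum on the circle. So it vanishes at some $\zeta\ne1$ with $|\zeta|=1$. Then $\chi=-1/G(\zeta)$ satisfies $\re(1/\chi)=1$, that is, $\chi=(1-e^{2i\psi})/2$ for some real $\psi$. Let $C=0$, $V=\R\subset\CC$, and let $f$ be the indicator function of the line $e^{i\psi}\R$. Then $T$ is the average of the identity and a product of two reflections, so it is multiplication by $(1+e^{2i\psi})/2=1-\chi$. By \eqref{mode}, $x_n=\zeta^{-n}$ is an orbit. It does not converge, which contradicts (b).
\end{proof}

We record two consequences of Theorem \ref{main}. The first removes both cocoercivity and the step size bound from the generalized forward-backward method of \cite{RFP}. When $N=1$ and $f_1$ is an indicator function, it concerns the projected gradient operator.

\begin{cor}
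Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous. Let $F:H\to H$ be monotone and $L$-Lipschitz, and suppose that $\sum_i\partial f_i+F$ has a zero. Choose any $\gamma>0$ and $0<\rho<1/(20+40\gamma L)$. From arbitrary starting points, generate for $i=1,\dots,N$
\[
\begin{cases}
y_n^i=x_n^i+\frac54(x_n^i-x_{n-1}^i)-\frac34(x_{n-1}^i-x_{n-2}^i),\qquad w_n=\frac1N\sum_jy_n^j,\\[1mm]
x_{n+1}^i=y_n^i+\rho\big(\prox_{N\gamma f_i}(2w_n-y_n^i-\gamma Fw_n)-w_n\big).
\end{cases}
\]
Then $\{w_n\}$ converges weakly to a zero of $\sum_i\partial f_i+F$.
\end{cor}

\begin{proof}
Apply Theorem \ref{main} in $H^N$ with the inner product $\frac1N\sum_i\ip{x^i}{y^i}$. Take $f(x)=\sum_if_i(x^i)$, let $V$ be the diagonal, and let each component of $Cx$ be $F(\frac1N\sum_jx^j)$.
\end{proof}

The second consequence uses the familiar device of anchoring with restarts (compare \cite{Diak}). It shows that values of $T$ also suffice for the residual rate $O(1/n)$, which is optimal for monotone Lipschitz problems \cite{YR}.

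\begin{cor}
Let Assumption \ref{asm} hold with $V=H$. Let $\gamma>0$, $\ell=\max\{1,\gamma L\}$, and take the parameters of Theorem \ref{main}(a). There is an integer $N_0=N_0(\rho,\ell)$ with the following property. Given $y^0\in H$, for $j=1,2,\dots$ run $N_02^j$ iterations of \eqref{alg} with $T$ replaced by $T_j=(1-2^{-j})T+2^{-j}y^0$, starting from $x_{-1}=x_0=x_1=y^{j-1}$. Let $y^j$ be the last extrapolated point. Then, for every solution $x^*$,
\[
\|y^j-Ty^j\|\le K\,2^{-j}\|y^0-x^*\|,
\]
and $y^j$ is obtained with fewer than $N_02^{j+1}$ evaluations of $T$.
\end{cor}

\begin{proof}
Translate so that $y^0=0$, and put $R=\|x^*\|$ and $\beta=2^{-j}$. Then $T_j=(1-\beta)T$ is the forward-backward operator of the data
\[
f_j(z)=(1-\beta)^2f\Big(\frac z{1-\beta}\Big),\qquad\gamma C_j=(1-\beta)\gamma C+\beta I .
\]
The operator $\gamma C_j$ is $\ell$-Lipschitz and $\beta$-strongly monotone, so Theorem \ref{main}(iv) applies with $\gamma\mu=\beta$.

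Suppose that $y-T_jy=\beta e$ with $\|e\|\le R$. Then $y-Ty=\beta(e-y)/(1-\beta)$. Inequality \eqref{sigma} holds at any point, and here it gives $\ip{y-x^*+\gamma Cy-\gamma Cx^*}{e-y}\ge0$. By monotonicity, $\|y-x^*\|\le(1+\ell)\|e-x^*\|\le2(1+\ell)R$. Hence there is $K_1=K_1(\ell)\ge2+\ell$ such that
\[
\|y-Ty\|\le K_12^{-j}R,\qquad\|y-T_{j+1}y\|\le K_12^{-j-1}R .
\]
Also $\|y^0-T_1y^0\|\le K_1R/2$. Choose $N_0$ with $Ke^{-N_0/K}K_1\le1$. If stage $j$ starts with $S_1\le K_12^{-j}R$, it ends with $\|y^j-T_jy^j\|\le2^{-j}R$. The claim follows by induction.
\end{proof}

\section{Test Problems}\label{sec4}

The problems in this section can be analysed exactly, so we compare the methods by proof and report no numerical experiments.

\begin{exm}[Damped rotation]\label{rot}
Let $H=V=\CC$, $f=0$ and $0\le\mu<L$. Let $C$ be multiplication by
\[
\mu+i\sqrt{L^2-\mu^2}=iLe^{-i\psi},\qquad\psi=\arcsin(\mu/L).
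\]
This operator is monotone and $L$-Lipschitz, and it is $\mu$-strongly monotone if $\mu>0$. The unique solution is $0$. With $\delta=0$ and possibly varying parameters, \eqref{alg} reads
\begin{equation}\label{one}
y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\rho_n\gamma_nC)y_n,\qquad x_0=x_1=1 .
\end{equation}
\end{exm}

\begin{thm}\label{onestep}
In Example \ref{rot} the following hold.
\begin{itemize}
\item[{\rm(i)}] If $\mu\le L/2$, then for all sequences $\theta_n\ge0$ and $\rho_n,\gamma_n\in\R$,
\[
|x_{n+1}|\ge(1-\mu^2/L^2)\,|x_n|\qquad(n\ge1).
\]
\item[{\rm(ii)}] For all constant real parameters, $\limsup_n|x_n|\,(1-\mu^2/L^2)^{-n/2}>0$.
\end{itemize}
In particular, for $\mu=0$ the iterates do not converge to the solution in either case.
\end{thm}

\begin{proof}
(i) Consider the half-plane $\Pi=\{\zeta:\re(e^{i\psi}\zeta)\ge\cos\psi\}$. Its points have modulus at least $\cos\psi$, and its boundary contains $1$ and every number $1-\rho_n\gamma_nC$. We claim that
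\begin{equation}\label{half}
\re\frac{e^{i\psi}}{\zeta_1\zeta_2}\le\cos\psi\qquad(\zeta_1,\zeta_2\in\Pi).
\end{equation}
Write $e^{i\psi}\zeta_j=|\zeta_j|e^{i\psi_j}$. Then $|\psi_j|<\pi/2$ and $|\zeta_j|\ge\cos\psi/\cos\psi_j$. The left side of \eqref{half} equals $\cos\psi_3/|\zeta_1\zeta_2|$, where $\psi_3=3\psi-\psi_1-\psi_2$. Since $0\le\psi\le\pi/6$, we have $-\pi<\psi_3<3\pi/2$. So either $\cos\psi_3\le0$, and \eqref{half} is clear, or $|\psi_3|<\pi/2$. In the second case, concavity of $\log\cos$ gives $\cos\psi_1\cos\psi_2\cos\psi_3\le\cos^3\psi$, which proves \eqref{half}.

Now $y_1/x_1=1\in\Pi$. If $x_n\ne0$ and $y_n/x_n\in\Pi$, then $x_{n+1}/x_n$ is a product of two points of $\Pi$. Hence $|x_{n+1}|\ge\cos^2\psi\,|x_n|$. By \eqref{half} and $\theta_{n+1}\ge0$,
\[
\frac{y_{n+1}}{x_{n+1}}=1+\theta_{n+1}\Big(1-\frac{x_n}{x_{n+1}}\Big)\in\Pi .
\]
Induction completes the proof of (i).

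(ii) Put $\beta=1-\rho\gamma C$, so that $|\beta|\ge\cos\psi>0$. The cases $\rho\gamma=0$ and $\theta=0$ are immediate. Otherwise, the roots $X_1,X_2$ of $X^2-\beta(1+\theta)X+\beta\theta$ satisfy
\[
\frac1{X_1}+\frac1{X_2}=\frac{1+\theta}\theta\in\R,\qquad(1-X_1)(1-X_2)=\rho\gamma C\ne0 .
\]
The first identity gives $\im X_1\cdot\im X_2\le0$. Suppose that both roots have modulus less than $\cos\psi$. Then the arguments of $1-X_1$ and $1-X_2$ have a nonpositive product, and each is less than $\pi/2-\psi$ in absolute value. This forces $|\arg(\rho\gamma C)|<\pi/2-\psi$, which is false. So we may assume that $|X_1|\ge\cos\psi$. The claim follows from $x_{n+1}-X_2x_n=X_1^n(1-X_2)$ and $X_2\ne1$.
\end{proof}

\begin{rem}
Part (i) holds for all sequences, so it covers line searches, restarts and parameters chosen with full knowledge of the problem. For $\kappa=L/\mu\ge2$, every such version of \eqref{alg} with $\delta=0$ needs at least $(\kappa^2-1)\log(1/\varepsilon)$ iterations to reach $|x_n|\le\varepsilon$. By Theorem \ref{main}, the single choice
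\[
(\theta,\delta,\rho,\gamma)=(5/4,\ -3/4,\ 1/64,\ 1/L)
\]
needs $O(\kappa\log(1/\varepsilon))$ iterations for every $f$ and every strongly monotone $C$ when $V=H$. It does not use $\mu$.
\end{rem}

Our last examples mark the limits of Assumption \ref{asm}. Ryu and V\~u \cite{RV} found a similar division for their forward-Douglas--Rachford-forward method, which converges under (A2)--(A4) for $\gamma<1/L$ but fails for general $B$.

\begin{thm}\label{structure}
Let $\theta,\delta\in\R$ and $\rho,\gamma,L>0$. Each of the following classes contains a problem \eqref{prob}, with $C$ linear and skew and $\|C\|\le L$, for which \eqref{alg} has a nonconvergent orbit:
\begin{itemize}
\item[{\rm(a)}] $H=\R^2$, $B=0$, and $A$ is linear and skew;
\item[{\rm(b)}] $H=\R^4$, and $A$ and $B$ are normal cones of linear subspaces.
\end{itemize}
\end{thm}

\begin{proof}
If $1/p$ is not stable, take $A=B=C=0$. Otherwise $g>0$. By \eqref{Lambda}, it suffices to construct problems for which $I-T$ has a nonzero eigenvalue $\chi$, where $\chi\to0$ and $\re\chi/|\chi|$ tends to a negative number. Then $\re\Lambda(\chi)>0$ for small $\chi$, and the orbit is unbounded. Put $\ell=\gamma L$.

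(a) On $\CC$, let $\gamma C=i\ell$ and $\gamma A=i(\epsilon-\ell)$. Then $\chi=i\epsilon/(1+i(\epsilon-\ell))$, and $\re\chi/|\chi|\to-\ell/\sqrt{1+\ell^2}$ as $\epsilon\downarrow0$.

(b) Fix $0<t<\min\{1,\ell/2\}$, and let $\chi=\epsilon(-t^2+i\sqrt{1-t^4})$. In $\CC^2$, put
\[
y=(1,t),\quad w=(1,0),\quad z=w-\chi y,\quad v=\Big(\re\chi,\ \frac{(1-\bar\chi)\re\chi}{\bar\chi\,t}\Big).
\]
The vectors $v$ and $z$ are orthogonal for the Hermitian product. Let $A$ and $B$ be the normal cones of $\CC z$ and $\CC w$. The vector $c=2w-y-z-v$ has components $c_1=i\im\chi$ and $c_2=(\chi-1)t-v_2$, and $|c_2|\le2t|1-\chi|$. Define
\[
\gamma C=\begin{pmatrix}c_1&-\bar c_2\\c_2&0\end{pmatrix}.
\]
This matrix is skew-Hermitian, and its norm is at most $\epsilon+2t(1+\epsilon)\le\ell$ for small $\epsilon$. We have $J_{\gamma B}y=w$ and $J_{\gamma A}(2w-y-\gamma Cw)=J_{\gamma A}(z+v)=z$. Thus $(I-T)y=w-z=\chi y$, with $\re\chi/|\chi|=-t^2$.
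\end{proof}

\section{Final Remarks}\label{sec5}

For variational inequalities, the second inertial term in \eqref{alg} can replace the extra forward step or the reflection normally used in the absence of cocoercivity. It gives convergence for every step size, and in the forward-backward case it lowers the strongly monotone complexity from order $\kappa^2$ to the optimal order $\kappa$. One-step inertia, whether constant or varying and nonnegative, achieves neither.

We have not optimized the constants. In particular, the bound on $\rho$ in Theorem \ref{main}(a) keeps $\rho\gamma$ below $1/(40L)$, and we do not claim that the method is faster in practice than those of \cite{Tseng,MT}. Two questions remain open. The first is to find the largest permissible $\gamma L$ for given $(\theta,\delta,\rho)$. The second is whether $\rho=1$ is possible when $B=0$, since our proof that Condition \ref{con}(ii) is necessary uses a proper subspace $V$.

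\end{document}
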